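# Sharp Conditions and Rates for the Convergence of the Bayesian Control Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ortega and Braun proved that the Bayesian control rule converges to the true control law when a finite set of operation modes contains the plant and satisfies two assumptions, boundedness and consistency. This work removes boundedness, weakens consistency up to a sharp threshold, gives a rate, and admits plants outside the class. It then determines exactly when the total error of the rule is logarithmic in the prior weight of the true mode. The criterion is that the *delay* of the class be finite; this number depends only on what each mode observes under its own policy. For countable classes, finite delay guarantees convergence precisely for the priors of finite entropy.

*Keywords:* Adaptive control, Bayesian control rule, Thompson sampling, closed-loop identification, misspecification

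## 1. Introduction

A controller learns about an unknown plant only through the actions it takes. A doctor who always prescribes one drug learns nothing about the others, and a robot that never follows a corridor to its end does not find out where it leads. This separates control from prediction. A Bayesian predictor that gives prior weight $w_*$ to the true model has expected total squared error $O(\ln(1/w_*))$, whatever the other models are (Solomonoff, 1978). A Bayesian controller need not converge at all.

The Bayesian control rule (Ortega & Braun, 2010a) extends the method of Thompson (1933) to history-dependent plants. In each cycle it draws an operation mode from the posterior and follows that mode's policy for one step. Ortega and Braun (2010b, Theorem 3) showed that its action probabilities converge almost surely if the class is finite, contains the plant, and is bounded and consistent.

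Later work has mostly changed the controller or restricted the plant. Leike et al. (2016) prove convergence of the value in countable classes when each sample is kept for a whole effective horizon, and Cohen et al. (2019) obtain almost sure convergence of the value with a different agent. For Markov decision processes, rates are known when actions are informative (Kim, 2017; Adelman et al., 2024), under a relaxation of that condition (Gimelfarb & Kim, 2023), and when resampling waits for a recurrent state (Gopalan & Mannor, 2015). Frick et al. (2023) and Dai et al. (2026) study learning with wrong models of memoryless plants.

This paper keeps the original rule and arbitrary history-dependent modes. Its results are as follows, where $K$ is the number of modes.

1. Boundedness is unnecessary. Consistency need only be checked for controllers that give a policy one fixed share $\xi<1/K$ of the control, and the threshold $1/K$ is sharp. Convergence is exponential on the time scale on which the modes separate, and it persists for plants outside the class (Theorem 1).
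2. The worst-case total error is $O(\ln(1/w_*))$ if the delay $L$ is finite, and $\Omega(1/w_*)$ otherwise. The best constant in the first case is $K^L$, up to a polynomial factor (Theorems 2–4).
3. For finite-state modes, finite delay is equivalent to consistency under each mode's own policy (Theorem 5).
4. A prior on a countable set gives convergence in every class of finite delay if and only if its entropy is finite (Theorem 6).

## 2. Preliminaries

Actions and observations range over finite sets, and $h_t=a_1o_1\dots a_to_t$ is the history after $t$ cycles. A *controller* is a family of distributions $\pi(a|h)$, and a *plant* is a family $Q(o|ha)$. For a continuation $u$ of $h$, write $\pi(u|h)$ for the product of the action probabilities along $u$, and $Q(u|h)$ for the product of the observation probabilities. An empty $h$ is omitted.

An *operation mode* $m\in\mathcal M$ consists of a policy $\pi_m$ and a plant $\nu_m$. The policy need not be optimal in any sense. Except in Section 9, $\mathcal M$ has a finite number $K\ge2$ of elements. The *disagreement* of two modes at $h$ is
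$$\delta_h(m,m')=\tfrac12\sum_a|\pi_m(a|h)-\pi_{m'}(a|h)|,$$
abbreviated $\delta_t$ at $h_t$. A history is *admissible* for a set of modes if $\nu_m(h)>0$ for each of them and each action in $h$ has positive probability under some policy of $\mathcal M$.

Two standard facts about a nonnegative supermartingale $X$ are used throughout. For stopping times $\theta\le\tau$, optional stopping gives $\mathbb E[X_\tau;\tau<\infty]\le\mathbb E[X_\theta;\theta<\infty]\le \mathbb EX_0$. Ville's inequality states that $\mathbb P(\sup_tX_t\ge x)\le \mathbb EX_0/x$.

## 3. Bayesian Control Rule

Given a prior $w$, the rule is the controller $\sigma$ defined by
$$w(m|h)=\frac{w(m)\nu_m(h)}{\sum_{m'}w(m')\nu_{m'}(h)},\qquad \sigma(a|h)=\sum_mw(m|h)\,\pi_m(a|h).$$
Fix a mode $m^*$ with $w_*=w(m^*)>0$. The symbols $\mathbb P^\pi,\mathbb E^\pi$ refer to running $\pi$ on $\nu_{m^*}$, and the superscript is dropped when $\pi=\sigma$. The *error* and the *total error* are
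$$e_t=\sum_mw(m|h_t)\,\delta_t(m,m^*),\qquad S_T=\sum_{t<T}e_t,\qquad S=S_\infty .$$
By convexity, $e_t$ bounds the total variation distance between $\sigma(\cdot|h_t)$ and $\pi_{m^*}(\cdot|h_t)$. Thus $e_t\to0$ gives the conclusion of Ortega and Braun. The property $S<\infty$ is stronger. For deterministic policies it means that almost surely only finitely many actions are wrong.

A *start* is a history $h$ together with a prior $w$ such that $w(m^*)>0$ and $h$ is admissible for the support of $w$. When the rule is run from a start, time is counted from $h$, all probabilities are conditional on $h$, and modes of weight zero are left out of sums. Any history that the rule reaches on $\nu_{m^*}$ forms a start together with its posterior. Bounds valid from every start can therefore be applied repeatedly.

## 4. Divergence Processes

Fix a start, let $u_t$ be the next $t$ cycles, and put
$$Z_t(m)=\frac{\nu_m(u_t|h)}{\nu_{m^*}(u_t|h)}.$$
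Then $-\ln Z_t(m)$ is the divergence process of Ortega and Braun. Their boundedness assumption keeps it within a constant of its mean with high probability. This already fails for two coins of different bias, where the fluctuations have order $\sqrt t$.

No such assumption is needed to see that $Z_t(m)$ is a nonnegative supermartingale under every $\mathbb P^\pi$. By concavity, so is
$$\Phi_t=\sum_m\sqrt{\frac{w(m|h_t)}{w(m^*|h_t)}}=\sum_m\sqrt{\frac{w(m)Z_t(m)}{w_*}} .$$
It satisfies $\Phi_t\ge1$ and $\Phi_0\le\sqrt{K/w_*}$. Sums of this kind are a familiar tool in the theory of posterior consistency (Walker, 2004).

The true mode may have too little weight to influence the actions. The analysis therefore follows the *leader* $\hat m$, a mode of largest weight at the start. Let
$$\rho_t(m)=w(m|h_t)/w(\hat m|h_t),$$
so that $\rho_0(m)\le1$. For a parameter $0<\gamma\le\frac12$, the *calm period* ends at
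$$\kappa=\inf\Big\{t:\ \sum_mw(m)\big(\sqrt{Z_t(m)}-1\big)^2>\frac{\gamma^2}{25K}\Big\}.$$
During this period the leader keeps its influence, and ending the period lowers the expected value of $\Phi$.

**Lemma 1.** *For $t<\kappa$ and every $m$,*
$$|\rho_t(m)-\rho_0(m)|\le\gamma,\qquad \nu_{m^*}(u_t|h)\le(1+\gamma)\,\nu_{\hat m}(u_t|h).\tag{1}$$
*For every stopping time $\tau$, with the convention $\infty\le\infty$,*
$$\mathbb E[\Phi_\tau;\tau<\infty]\le\Big(1-\frac{\gamma^2}{50K^{3/2}}\,\mathbb P(\kappa\le\tau)\Big)\Phi_0.\tag{2}$$

*Proof.* Let $\zeta=\gamma/5\le\frac1{10}$ and $t<\kappa$. Since $w(\hat m)\ge1/K$, one has $\sqrt{\rho_0(m)}\,|\sqrt{Z_t(m)}-1|\le\zeta$ for all $m$. Taking $m=\hat m$ gives $1/Z_t(\hat m)\le(1-\zeta)^{-2}\le1+\gamma$. From $\rho_t(m)=\rho_0(m)Z_t(m)/Z_t(\hat m)$ one gets
$$\big|\sqrt{\rho_t(m)}-\sqrt{\rho_0(m)}\big|\le\frac{2\zeta}{1-\zeta},\qquad\text{hence}\qquad|\rho_t(m)-\rho_0(m)|\le\frac{4\zeta}{(1-\zeta)^2}\le\gamma .$$

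For (2), let $\theta=\min(\kappa,\tau)$. Put $U_m=\sqrt{Z_\theta(m)}$ if $\theta<\infty$, and $U_m=0$ otherwise. As $\mathbb EU_m^2\le1$, one has $\mathbb EU_m\le1-\frac12\mathbb E(U_m-1)^2$. Optional stopping and $\sqrt{w(m)}\ge w(m)$ give
$$\mathbb E[\Phi_\tau;\tau<\infty]\le\sum_m\sqrt{\frac{w(m)}{w_*}}\,\mathbb EU_m\le\Phi_0-\frac1{2\sqrt{w_*}}\,\mathbb E\sum_mw(m)(U_m-1)^2 .$$
On $\{\kappa\le\tau\}$ the last sum exceeds $\gamma^2/(25K)$; it equals $1$ when $\kappa=\infty$. Finally, $1/\sqrt{w_*}\ge\Phi_0/\sqrt K$. ∎

## 5. Shares

The rule interleaves the policies, so each mode has to be tested while others interfere. A *$\xi$-multiplexer for $m$* is a controller of the form $\sum_{m'}\lambda(m'|h)\pi_{m'}(a|h)$, where each $\lambda(\cdot|h)$ is a distribution with $\lambda(m|h)\ge\xi$.

Write $m\sim m'$ if $\max_{|h|=t}\delta_h(m,m')\to0$; this is an equivalence relation. The class is *$\xi$-consistent* if, whenever $m\not\sim m'$ and a $\xi$-multiplexer for $m$ is run on $\nu_m$,
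$$\nu_{m'}(h_t)/\nu_m(h_t)\to0\quad\text{in probability.}$$

If the assumptions of Ortega and Braun hold whichever mode is true, then the class is $\xi$-consistent for *every* $\xi>0$. Indeed, their consistency places $m'$ outside the core of $m$, so the expected divergence grows without bound under each such multiplexer. Boundedness transfers this growth to the realized divergence, as in the proof of their Theorem 2.

A rate must refer to the speed at which the plants separate. Times $0=T_0<T_1<\cdots$ are said to form *epochs* if
$$\sum_{|u|=T_{n+1}-T_n}\pi(u|h)\sqrt{\nu_m(u|h)\,\nu_{m'}(u|h)}\le\tfrac12\tag{3}$$
for all $m\not\sim m'$, all $h$ of length $T_n$ admissible for both, and all $\xi$-multiplexers $\pi$ for $m$. A sum of this form is called an *affinity*.

**Theorem 1.** *Let $\mathcal M$ be $\xi$-consistent for one $\xi\in(0,1/K)$, and put $p=(1-K\xi)^2/(3200K^{3/2})$. Then epochs exist, and the following hold for any choice of them.*

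*(a) For every $m\not\sim m^*$ and every $n$,*
$$\mathbb P\big(w(m|h_t)>e^{-pn}\text{ for some }t\ge T_n\big)\le K^{1/4}w_*^{-1/2}e^{-pn/4}.$$

*(b) If the rule is run on any plant $Q$ for which, almost surely,*
$$\limsup_n\frac1n\ln\frac{Q(h_{T_n})}{\nu_{m^*}(h_{T_n})}<\frac p4,$$
*then $e_t\to0$ almost surely. This includes $Q=\nu_{m^*}$.*

*For every $\xi\in(1/K,1]$ there is a $\xi$-consistent class in which the rule fails to converge.*

*Proof.* **Epochs.** Fix $m\not\sim m'$ and an admissible $h$. Mixing all policies uniformly gives $m$ a share $1/K>\xi$ and reaches $h$ with positive probability. Hence the likelihood ratio also tends to zero in probability under any $\xi$-multiplexer started at $h$.

The affinity over $k$ cycles is the mean of the square root of this ratio. That square root is bounded in $L^2$, so the affinity decreases to zero. It is also continuous in $\lambda$, which ranges over a compact product space. By Dini's theorem the convergence is uniform in $\lambda$. There are finitely many pairs and histories of length $T_n$, so $T_{n+1}$ can be chosen.

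**(a)** Let $\Psi_t=\sqrt{w(m|h_t)/w(m^*|h_t)}$, a supermartingale. We show that in each epoch at least one of $\Phi,\Psi$ contracts in conditional mean by the factor $1-p$.

Take the beginning of the epoch as the start, let $k$ be its length, and set $\gamma=(1-K\xi)/2$. We may assume $\Psi_0>0$. If $\mathbb P(\kappa\le k)\ge\frac1{16}$, then $\Phi$ contracts by (2). Suppose therefore that $\mathbb P(\kappa\le k)<\frac1{16}$.

By (1), the leader's posterior before $\kappa$ is at least $1/(K(1+\gamma))\ge\xi$. So until $\kappa$ the rule coincides with a $\xi$-multiplexer for $\hat m$. Some $m'\in\{m,m^*\}$ satisfies $m'\not\sim\hat m$, and (1) and (3) give
$$\mathbb E\big[\sqrt{Z_k(m')};\,\kappa>k\big]\le\tfrac12\sqrt{1+\gamma}<\tfrac58 .$$
For $m'=m^*$ the left side would exceed $\frac{15}{16}$, so $m'=m$. By Cauchy–Schwarz, the event $\{\kappa\le k\}$ contributes at most $\frac14$ to $\mathbb E\sqrt{Z_k(m)}$. Thus $\Psi$ contracts by the factor $\frac78\le1-p$.

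Again by Cauchy–Schwarz, $V_t=\sqrt{\Phi_t\Psi_t}$ is a supermartingale with $\mathbb EV_{T_n}\le V_0e^{-pn/2}$. Since $V_0\le K^{1/4}w_*^{-1/2}$ and $V_t\ge w(m|h_t)^{1/4}$, Ville's inequality proves (a).

**(b)** Let $B_n$ be the event in (a) restricted to $T_n\le t\le T_{n+1}$. For rational $b<p/4$, consider
$$B_n\cap\{Q(h_{T_{n+1}})\le e^{bn}\nu_{m^*}(h_{T_{n+1}})\}.$$
On the plant $Q$ this event has probability at most $e^{bn}\mathbb P(B_n)$, which is summable. By Borel–Cantelli and the hypothesis, almost surely only finitely many $B_n$ occur. So the modes $m\not\sim m^*$ lose their weight, while the disagreement of the others with $m^*$ vanishes.

**Sharpness.** Let mode $m\in\{1,\dots,K\}$ always play action $m$. Divide time into blocks of lengths $n_0,n_0+1,\dots$. Plant $m$ emits its name $m$ at the end of a block in which some action had frequency at least $(\xi+1/K)/2$. Otherwise it emits a blank.

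By the Azuma–Hoeffding inequality, every $\xi$-multiplexer obtains the name almost surely, so the class is $\xi$-consistent. Under the uniform prior, the rule plays uniformly until the name appears. For large $n_0$, Hoeffding's inequality shows that with probability at least $\frac12$ it never appears. ∎

When the epochs have bounded length, the convergence is exponential in $t$, and $Q$ may differ from $\nu_{m^*}$ by a positive divergence per cycle.

## 6. Delay

Checking $\xi$-consistency requires examining all multiplexers. A designer would prefer to run each policy alone and ask whether it exposes the modes that disagree with it. Conditions of this type occur in closed-loop identification (Borkar & Varaiya, 1979; Graves & Lai, 1997), and one of them characterizes the success of the greedy rule in structured bandits (Slivkins et al., 2025).

The last example shows that eventual exposure is not enough for the Bayesian control rule. Each disagreement is an opportunity to abandon the test, so the disagreements have to be counted. Define
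$$\Lambda(m,m'|h)=\sum_u\pi_m(u|h)\,\min\{\nu_m(u|h),\nu_{m'}(u|h)\}\;\delta_{hu}(m,m'),$$
where $u$ runs over all finite continuations, including the empty one. The *delay* $L$ of the class is the supremum of $\Lambda$ over ordered pairs of modes and histories admissible for both.

For deterministic modes, $\Lambda$ counts the objections that $m'$ raises to the actions of $m$ before their plants first respond differently. These objections may be arbitrarily far apart in time. Modes that stop disagreeing along this path never have to be distinguished.

The next lemma bounds the probability that the rule carries out the test of a single mode $\hat m$, which here need not be the leader. Put $s_t=\sum_{m\ne\hat m}\rho_t(m)$ and
$$Y_t=\sum_{i<t}\ln^+\frac{\pi_{\hat m}(a_{i+1}|h_i)}{\sigma(a_{i+1}|h_i)},\qquad\varphi(s)=\frac{\ln(1+s)}s,\qquad\varphi(0)=1 .$$
The function $\varphi$ is decreasing. Inequality (4) is a variant of a known bound on the skew divergence (Audenaert, 2014).

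**Lemma 2.** *Let $\theta$ be a stopping time before which $\hat m$ has positive posterior. Then*
$$\mathbb E^{\pi_{\hat m}}Y_\theta\le\mathbb E^{\pi_{\hat m}}\sum_{t<\theta}\varphi(s_t)\sum_{m\ne\hat m}\rho_t(m)\,\delta_t(\hat m,m).\tag{4}$$
*For every $y\ge0$ and every event $B$ determined by the history up to $\theta$,*
$$\mathbb P(B)\ge e^{-y}\,\mathbb P^{\pi_{\hat m}}(B,\ Y_\theta\le y).\tag{5}$$

*Proof.* At a fixed history, write $\sigma=(\pi_{\hat m}+sq)/(1+s)$, where $q$ is the posterior mixture of the other policies. The case $s=0$ is trivial. Let $r_a=\min\{1,q(a)/\pi_{\hat m}(a)\}$. Convexity in $r_a\in[0,1]$ gives
$$\ln^+\frac{\pi_{\hat m}(a)}{\sigma(a)}=\ln\frac{1+s}{1+sr_a}\le(1-r_a)\ln(1+s).$$
The mean of $1-r_a$ under $\pi_{\hat m}$ is the total variation distance between $\pi_{\hat m}$ and $q$. This is at most $s^{-1}\sum_m\rho(m)\delta(\hat m,m)$, which proves (4).

Let $\sigma'$ follow $\sigma$ until $\theta$ and $\pi_{\hat m}$ afterwards. Every prefix $u$ of a path with $Y_\theta\le y$ satisfies $\sigma'(u|h)\ge e^{-y}\pi_{\hat m}(u|h)$. Hence $\mathbb P^{\sigma'}(\cdot)\ge e^{-y}\mathbb P^{\pi_{\hat m}}(\,\cdot\,,Y_\theta\le y)$ on cylinders, and therefore on all events. Since $\mathbb P^{\sigma'}(B)=\mathbb P(B)$, (5) follows. ∎

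**Theorem 2.** *Let $L<\infty$ and $C=5\cdot10^5(L+1)^5K^{L+5}$. From every start and for all $x\ge0$,*
$$\mathbb P(S\ge x)\le2\sqrt{K/w_*}\;e^{-x/C}.\tag{6}$$
*If the rule is run on an arbitrary plant $Q$, then for every $T$ and every $m^*$ of positive weight,*
$$\mathbb E_QS_T\le C\Big(\ln\frac{16K}{w_*}+2D_T\Big),\qquad D_T=\mathbb E_Q\ln\frac{Q(u_T|h)}{\nu_{m^*}(u_T|h)}.\tag{7}$$

*Proof.* Fix a start with leader $\hat m$, and set
$$\gamma=\frac1{5K(L+1)},\qquad y=L\ln K+2,\qquad R=6KLy+1 .$$

**Following the leader.** The identity $\nu_{\hat m}(u_t|h)\rho_t(m)=\nu_m(u_t|h)\rho_0(m)$ and (1) give, for $t<\kappa$,
$$\nu_{m^*}(u_t|h)\,\rho_t(m)\le(1+\gamma)(\rho_0(m)+\gamma)\min\{\nu_{\hat m}(u_t|h),\nu_m(u_t|h)\}.$$
Summing over histories and using the definition of $L$,
$$\mathbb E^{\pi_{\hat m}}\sum_{t<\kappa}\rho_t(m)\,\delta_t(\hat m,m)\le(1+\gamma)(\rho_0(m)+\gamma)L.\tag{8}$$
Likewise, $\nu_{m^*}\le(1+\gamma)\min\{\nu_{\hat m},\nu_{m^*}\}$ before $\kappa$, so $\mathbb E^{\pi_{\hat m}}\sum_{t<\kappa}\delta_t(\hat m,m^*)\le(1+\gamma)L$. The triangle inequality gives $e_t\le\delta_t(\hat m,m^*)+\sum_{m\ne\hat m}\rho_t(m)\delta_t(\hat m,m)$. Therefore
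$$\mathbb E^{\pi_{\hat m}}S_\kappa\le K(1+\gamma)^2L\le3KL .$$

Before $\kappa$ one has $s_t\ge s_-:=\max\{0,s_0-K\gamma\}$, and $s_-\le K-1$. Thus (4) and (8) yield
$$\mathbb E^{\pi_{\hat m}}Y_\kappa\le(1+\gamma)L\,\varphi(s_-)(s_-+2K\gamma)\le(1+\gamma)L(\ln K+2K\gamma)\le y-1 .$$

**Returning to the rule.** By Markov's inequality, under $\pi_{\hat m}$ the events $\{Y_\kappa>y\}$ and $\{S_\kappa\ge R\}$ have probabilities at most $1-1/y$ and $1/(2y)$. By (5),
$$\mathbb P(S_\kappa<R)\ge\frac{e^{-y}}{2y}.$$
Let $\tau=\inf\{t:S_t\ge R\}$. Since $S_\kappa<R$ implies $\kappa\le\tau$, inequality (2) gives
$$\mathbb E[\Phi_\tau;\tau<\infty]\le(1-\alpha)\Phi_0,\qquad\alpha=\frac{\gamma^2e^{-y}}{100\,yK^{3/2}} .$$

**Iteration.** Restart at $\tau$ with a new leader, and repeat. Each completed block carries error less than $R+1$. So $S\ge n(R+1)$ implies that $n$ blocks are completed. Since $\Phi\ge1$, this has probability at most $(1-\alpha)^n\Phi_0$. Consequently
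$$\mathbb P(S\ge x)\le2\sqrt{K/w_*}\,e^{-\alpha x/(R+1)} .$$
Using $R+1\le6K(L+1)y$ and $y\le2(L+1)K^{1/4}$, one finds
$$\frac{R+1}\alpha\le15000\,e^2(L+1)^3y^2K^{L+9/2}\le C .$$
This proves (6).

**Arbitrary plants.** Integrating (6) gives $\mathbb Ee^{S/(2C)}\le1+2\sqrt{K/w_*}\le4\sqrt{K/w_*}$. The relative entropy between the laws of the first $T$ cycles on $Q$ and on $\nu_{m^*}$ is $D_T$, because the action probabilities cancel. The Donsker–Varadhan inequality $\mathbb E_Qf\le D_T+\ln\mathbb Ee^f$, applied to $f=S_T/(2C)$, proves (7). ∎

Thus the total error is finite on the true plant. On any other plant, the expected long-run average error is at most a constant times the divergence rate.

## 7. Necessity

It remains to ask whether finite delay is needed for such bounds, and whether the factor $K^L$ is an artifact of the proof.

For a pair $m,m'$ and $N>0$, consider the continuations $u$ of $h$ at which the disagreement, summed over the proper prefixes of $u$, first reaches $N$. Let $A_N(h)$ be the sum of $\pi_m(u|h)\sqrt{\nu_m(u|h)\nu_{m'}(u|h)}$ over these $u$.

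**Lemma 3.** *If $A_N(h)\le a<1$ for all admissible $h$, then $\Lambda(m,m'|h)\le(N+1)/(1-a)$ for all admissible $h$.*

*Proof.* Bound the minimum in $\Lambda$ by the geometric mean. Cut each path into successive blocks, each ending when its disagreement reaches $N$. The total affinity at the beginning of block $j+1$ is at most $a^j$. Within a block, bound the geometric mean of the conditional probabilities by their arithmetic mean. On either plant the expected disagreement in the block is at most $N+1$. Summing over $j\ge0$ proves the claim. ∎

Let $\mathcal R(\varepsilon)$ be the supremum of $\mathbb ES$ over all true modes and all starts with $w_*\ge\varepsilon$.

**Theorem 3.** *If $L=\infty$, then $\mathcal R(\varepsilon)\ge1/(80\varepsilon)$ for every $\varepsilon\le1/32$. Hence the following are equivalent:*

1. *the delay is finite;*
2. *inequality (7) holds with some constant $C$ for all starts and plants;*
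3. *$\mathcal R(\varepsilon)=O(\ln(1/\varepsilon))$ as $\varepsilon\to0$;*
4. *$\mathcal R(\varepsilon)=o(1/\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* Let $L=\infty$ and $N=1/(16\varepsilon)-1$. By Lemma 3 there are modes $m,m'$ and an admissible $h$ with $A_N(h)\ge31/32$. Start at $h$ with $m^*=m'$, $w(m')=\varepsilon$ and $w(m)=1-\varepsilon$.

Let $\tau$ be the time at which the accumulated disagreement reaches $N$. Let $\theta$ be the minimum of $\tau$ and the first time at which $Z_t(m)<\frac14$. Put $U=\sqrt{Z_\theta(m)}$ if $\theta<\infty$, and $U=0$ otherwise. Optional stopping gives $\mathbb E^{\pi_m}U\ge A_N(h)$ and $\mathbb E^{\pi_m}U^2\le1$. Hence $\mathbb E^{\pi_m}(U-1)^2\le\frac1{16}$, and $\mathbb P^{\pi_m}(U\ge\frac12)\ge\frac34$. On this event $\theta=\tau<\infty$.

Before $\theta$ the posterior of $m'$ is at most $4\varepsilon$. The actions of $\sigma$ and $\pi_m$ can therefore be coupled so that they differ at time $t$ with conditional probability at most $4\varepsilon\delta_t(m,m')$. The two runs separate before $\theta$ with probability at most $4\varepsilon(N+1)=\frac14$. So with probability at least $\frac12$,
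$$S\ge(1-4\varepsilon)N\ge\frac1{40\varepsilon}.$$
This proves the first claim, and with it $4\Rightarrow1$. Theorem 2 gives $1\Rightarrow2$. Taking $Q=\nu_{m^*}$ gives $2\Rightarrow3$, and $3\Rightarrow4$ is immediate. ∎

The constant is tested on a combination lock, the usual example against resampling in every step (see Russo et al., 2018). Let $L_T$ denote the delay when only disagreements before time $T$ are counted.

**Theorem 4.** *(a) For all integers $K\ge2$ and $L\ge1$, there is a class of delay at most $L$ in which the uniform prior gives $\mathbb P(S\ge K^{L-1}/4)\ge\frac12$.*

*(b) If $c<1$ and $L_T\le c\log_KT$ for all large $T$, then $S_T/T\to0$ almost surely. This is false for every $c>1$.*

*Proof.* (a) Let mode $m$ always play action $m$. Its plant emits blanks until the last $L$ actions are equal, and then emits $m$. The delay is at most $L$. Until the name appears, the rule plays uniformly and $e_t\ge\frac12$. For $n=\lfloor K^{L-1}/2\rfloor$, the name appears within $n$ cycles with probability at most $nK^{1-L}\le\frac12$. Otherwise $S\ge(n+1)/2\ge K^{L-1}/4$.

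(b) Replace all policies by a common one from time $T$ on, and apply (6) with $x=2C\ln T$. By Borel–Cantelli, $S_T=O(T^c\ln^6T)$ almost surely.

For $c>1$, choose $1<c'<c$, and let the lock require $k(t)=\lceil c'\log_Kt\rceil+k_0$ equal actions at time $t$. Then $L_T\le k(T)$. For large $k_0$, the probability that the lock ever opens is at most $\sum_tK^{1-k(t)}<\frac12$. ∎

## 8. Finite-State Modes

The last counterexample needs an unbounded counter. With finite memory, the qualitative test under a mode's own policy is already enough.

Call a mode *finite-state* if its plant is a partially observed Markov decision process with finitely many hidden states, and its action probabilities are determined by the state of a deterministic finite automaton reading the history. No irreducibility or positivity is assumed.

**Theorem 5.** *A finite class of finite-state modes has finite delay if and only if the following holds for every pair $m,m'$ and every history $h$ admissible for both. When $\pi_m$ is run on $\nu_m$ from $h$, almost surely either $\nu_{m'}(h_t)/\nu_m(h_t)\to0$ or the two policies disagree only finitely often.*

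*Proof.* Take $m^*=m$ and write $Z_t=Z_t(m')$. This supermartingale converges almost surely, and
$$\Lambda(m,m'|h)=\mathbb E^{\pi_m}\sum_t\min\{1,Z_t\}\,\delta_t(m,m').$$
If $\Lambda$ is finite, then $\sum_t\delta_t<\infty$ almost surely on $\{\lim Z_t>0\}$. Since $\delta$ takes finitely many values, the stated condition follows.

Conversely, assume the condition, and let $\tau_N\ge N$ be the time at which the accumulated disagreement reaches $N$. Then $\sqrt{Z_{\tau_N}}\,\mathbf 1\{\tau_N<\infty\}\to0$ almost surely. These variables are bounded in $L^2$, so $A_N(h)\to0$ for each $h$.

Uniformity comes from passing to supports, as in the work of Chen and Kiefer (2014) on labelled Markov chains. Let the *type* of $h$ consist of the two automaton states and the supports of the two hidden-state posteriors. Choose an admissible representative $h$ of each of the finitely many types that occur. Let $b$ be the smallest positive entry of its two posteriors.

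For $h'$ of the same type, $\nu_m(u|h')\le\nu_m(u|h)/b$ for all $u$, and likewise for $m'$. Hence $A_N(h')\le A_N(h)/b$. For large $N$ this is at most $\frac12$ for all admissible $h'$, and Lemma 3 applies. ∎

A finite-state class that is $\xi$-consistent for some $\xi<1/K$ satisfies this condition. For inequivalent modes this follows by mixing uniformly up to $h$ and then following $\pi_m$. Equivalent modes eventually agree exactly, since $\delta$ takes finitely many values. For such classes, Theorem 2 therefore strengthens the original convergence to a finite total error with exponential tails.

## 9. Entropy

In a countable class, a crowd of light modes can keep interrupting a test, although each member of the crowd is quickly exposed. Whether this can go on forever depends on the entropy $H(w)=\sum_mw(m)\ln(1/w(m))$.

**Theorem 6.** *Let $w$ be a strictly positive prior on a countably infinite index set.*

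*(a) If $H(w)<\infty$, then $S<\infty$ almost surely in every class with $L_*:=\sup_{m,h}\Lambda(m^*,m|h)<\infty$, the supremum being over admissible $h$.*

*(b) If $H(w)=\infty$, there are a class of delay at most $7$ and a true mode for which the action probabilities fail to converge with probability at least $\frac12$.*

*Proof.* **(a)** Take $\hat m=m^*$, so that each $\rho_t(m)$ is a supermartingale. Define
$$f(x)=x+\sum_{j\ge0}\min\{x,2^{-j}\},\qquad F_t=\sum_mf(\rho_t(m)).$$
The function $f$ is increasing and concave, and $f(x)=O(x\ln(e/x))$ on $(0,1]$. So $F$ is a nonnegative supermartingale with finite initial value, and its paths are almost surely bounded.

Fix a start reached by the rule, and run $\pi_{m^*}$ from it. For $j\in\mathbb Z$, let $\tau_j$ be the first time at which $\rho_t(m)$ lies in $I_j=(2^{-j-1},2^{-j}]$. By Ville's inequality, $\tau_j$ is finite with probability at most $\min\{1,2^{j+1}\rho_0(m)\}$. Whenever $\rho_t(m)\in I_j$, the likelihood ratio accumulated since $\tau_j$ exceeds $\frac12$. The bound on $\Lambda$ at time $\tau_j$ thus gives
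$$\mathbb E^{\pi_{m^*}}\sum_{t:\,\rho_t(m)\in I_j}\delta_t(m^*,m)\le2L_*\min\{1,2^{j+1}\rho_0(m)\}.$$
At these times $w(m|h_t)\le\min\{1,2^{-j}\}$. Summing over $j$ and $m$ yields $\mathbb E^{\pi_{m^*}}S\le4L_*F_0$.

Let $\theta$ be the first time at which $\sum_m\rho_t(m)>4F_0$. By Ville's inequality it is finite with probability at most $\frac14$. Before $\theta$ one has $\sum_m\rho_t(m)\delta_t(m^*,m)\le4F_0e_t$, so (4) gives $\mathbb E^{\pi_{m^*}}Y_\theta\le16L_*F_0^2$. Markov's inequality and (5), with $B=\{\theta=\infty,\ S<\infty\}$, give
$$\mathbb P(S<\infty)\ge\tfrac12\exp(-64L_*F_0^2).$$

Applying this from every history shows that $\mathbb P(S<\infty\,|\,h_t)\ge\frac12\exp(-64L_*F_t^2)$, which is almost surely bounded away from zero. By Lévy's zero–one law, the left side converges to the indicator of $\{S<\infty\}$. Hence $S<\infty$ almost surely.

**(b)** The construction uses groups of wrong models whose mixture imitates the truth, a device from Barron et al. (1999).

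Set aside two modes, $1$ and $2$. Let $N_j$ be the number of other modes with weight in $(2^{-j-1},2^{-j}]$. Infinite entropy gives $\sum_jjN_j2^{-j}=\infty$, and the terms with $N_j<2^{j/2}$ have a finite sum. When $N_j\ge2$, select a group of $2^{b_j}$ of these modes, where $b_j=\lfloor\log_2N_j\rfloor$. Its weight $W_j$ is at least $N_j2^{-j}/4$, so $\sum_jb_jW_j=\infty$. Divide the groups into finite batches $n=1,2,\dots$ such that in batch $n$
$$\exp\Big(-\tfrac14\sum b_jW_j\Big)\le2^{-n-1}.$$

Actions and observations are binary, and equal $0$ unless specified. Round $n$ has three parts.

1. In the opening cycle, mode $2$ plays $1$.
2. Each group $j$ of batch $n$ is *active* in turn for $b_j$ cycles. Its members play $1$, and their plants emit the $2^{b_j}$ distinct strings of that length, one each. All other plants emit fair bits. The round is *clean* if the controller plays $0$ throughout this part.
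3. In the closing cycle, plant $2$ emits $1$ if the round was clean.

To bound the delay, fix a pair $m,m'$. Each cycle in which exactly one of them is active multiplies their affinity by $2^{-1/2}$. An active period therefore contributes at most $\sum_{i\ge0}2^{-i/2}<3.5$ to $\Lambda$. If neither mode is $2$, there are at most two such periods and no other disagreements. If one of them is $2$, there is at most one such period. Moreover, under $\pi_m$ one of the next two full rounds is clean and separates the plants, so at most two opening cycles count. Thus $L\le7$.

Let $m^*=1$. Weights within a group differ by less than a factor of two. Hence the sum of $w(m)Z_t(m)$ over group $j$ always lies in $[W_j/2,2W_j]$, and the sum over all modes is at most $2$. An active group thus has posterior at least $W_j/4$, and round $n$ is clean with probability at most $2^{-n-1}$.

With probability at least $\frac12$, no round is clean. In that case the rule plays the wrong action with probability at least $w(2)/2$ in every opening cycle. ∎

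## 10. Summary and Conclusions

The convergence theorem for the Bayesian control rule holds without boundedness, for a single share below $1/K$, and for plants that the class only approximates. For finite classes, the proofs follow the currently most probable mode. Either the posterior moves, which uses up a finite potential, or that mode keeps enough influence to carry out its own test.

The delay decides whether the rule has a guarantee like that of Bayesian prediction, with total error logarithmic in the prior weight and linear in the modelling error. When the delay is infinite, the worst-case dependence on the prior is exponentially worse. This extends to general plants a sensitivity to bad priors that Liu and Li (2016) found in bandits.

The characterization concerns this uniform guarantee. Convergence alone can hold with infinite delay, as Theorem 1 shows for slowly separating plants, and no necessary and sufficient condition for it is claimed here. The critical cases $\xi=1/K$ in Theorem 1 and $c=1$ in Theorem 4 remain open, as does the best polynomial factor in Theorem 2.
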